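\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\boproof}{\noindent {\bf Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\Aff}{\mathbb A}
\newcommand{\Lor}{{\mathcal L}}
\newcommand{\Nb}{{\mathcal N}}
\DeclareMathOperator{\npar}{par}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Integral Function Bases of Curved Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral function basis generates a subset of $\Z^n$ from polynomial families. Finitely many families with $n$ parameters each always suffice, and we ask when fewer parameters will do. Among pointed convex cones with smooth boundary, in all dimensions $n\geq 3$, this happens for exactly five cones up to unimodular equivalence: the cones $xy\geq Nz^2$, $x,y\geq 0$, with $N\in\{1,2,4,6,12\}$.

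On the way we show that the minimal integral basis of a smooth cone lies on an algebraic hypersurface if and only if the cone is defined by a rational quadratic form. Both results have local versions that assume no smoothness.
\end{abstract}

\section{Introduction}
Much of linear integer programming rests on the fact that the lattice points of a rational polyhedral cone are generated by finitely many of them. For the curved cones of conic optimization this fails. A pointed cone still has a unique minimal integral basis, but that basis is infinite, and one needs some other finite way of writing it down.

Hemmecke and Weismantel \cite{HW} proposed to replace single generators by polynomial families of generators, and called the result an integral function basis. They judge such a basis by the number of parameters in each family, and they give upper bounds on this number. In $\Z^n$ one can always manage with $n$ parameters, by listing all points of all orthants. The model of a real saving is the cone of positive semidefinite $2\times 2$ matrices. It has dimension three, and its lattice points are generated by the two-parameter family of matrices $vv^\intercal$. This suggests a question that does not seem to have been asked: which curved cones allow even one parameter to be saved?

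For cones with smooth boundary we give a complete answer. No parameter can be saved in dimension four or more. In dimension three, a saving is possible exactly for the unimodular images of
\[
C_N=\{(x,y,z)\in\R^3: xy\geq Nz^2,\ x,y\geq 0\},\qquad N\in\{1,2,4,6,12\}.
\]
There are two obstructions. The first is geometric. Families with fewer than $n$ parameters lie on an algebraic hypersurface, and we show in Section~\ref{S2} that the minimal integral basis of a smooth cone does so only if the cone is bounded by a rational quadric. The second obstruction, treated in Section~\ref{S3}, comes from congruences and removes all quadrics but five. Both are local. For instance, if $n\geq 4$, one strictly convex piece of boundary, however small and however rough, already forces $n$ parameters.

The closest earlier work on cones uses symmetries in place of polynomials. De Loera, Marsters, Xu and Zhang \cite{DMXZ} generate the lattice points of semidefinite cones and of some second-order cones by finitely many orbits of a group. Blekherman, De Loera, Xu and Zhang \cite{BDXZ} show that this is impossible for Fermat cones and for most cones whose algebraic boundary is nonsingular of degree at least three. They do so by proving that the group is finite, which leaves open whether the generators satisfy a polynomial equation. Polynomial parametrizations of sets of lattice points are studied in \cite{Frisch,Vaserstein,Zannier}, the last two papers dealing with the quadric $x_1x_2-x_3x_4=1$.

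Rational quadrics are also the exceptional case in a recent theorem of Smith \cite{Smith}. He shows that, among nondegenerate hypersurfaces with four continuous derivatives, they are the least well approximated by rational points. The dichotomy in Section~\ref{S2} is of the same kind as his. His theorem counts points near a hypersurface, whereas we need irreducible points in a prescribed configuration, and we give a separate argument. Rescaling a convex set at a boundary point goes back to Benz\'ecri \cite{Benzecri}, and Elkies \cite{Elkies} used the lattices that such rescalings produce.

\section{Integral Bases of Curved Cones}\label{S2}

Throughout, $n\geq 3$, and a {\bf cone} is a closed, convex, pointed cone in $\R^n$ with nonempty interior. We write $H(C)$ for the set of {\bf irreducible} points of $C\cap\Z^n$, the nonzero points that are not a sum of two nonzero points of $C\cap\Z^n$. As $C$ is pointed, $H(C)$ generates $C\cap\Z^n$ and is its unique minimal integral basis. An {\bf algebraic hypersurface} is the zero set of a nonzero real polynomial.

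\begin{definition}
A {\bf curved patch} of a cone $C$ is a nonempty relatively open subset of $\partial C\setminus\{0\}$, invariant under positive scaling, all of whose points span extreme rays. We call $C$ {\bf smooth} if $\partial C\setminus\{0\}$ is an infinitely differentiable hypersurface.

A {\bf Lorentz cone} is an image of
\[
L=\{(s,y,r)\in\R\times\R^{n-2}\times\R: sr\geq |y|^2,\ s,r\geq 0\}
\]
under an invertible linear map. Its {\bf form} is the corresponding transform of $sr-|y|^2$, determined up to a positive factor. The cone is {\bf rational} if its form can be chosen with integer coefficients.
\end{definition}

Two cones {\bf agree near} a point if they have the same intersection with some neighborhood of it.

\begin{theorem}\label{rigid}
Let $C\subseteq\R^n$ be a cone.
\begin{itemize}
\item[{\bf (a)}] Suppose that $H(C)$ lies on an algebraic hypersurface. Then there are finitely many rational Lorentz cones such that every curved patch of $C$ has a dense set of points near which $C$ agrees with one of them.
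\item[{\bf (b)}] If $C$ is smooth, then $H(C)$ lies on an algebraic hypersurface if and only if $C$ is a rational Lorentz cone.
\end{itemize}
\end{theorem}

The proof needs two tools. Let $G$ be the group of real $n\times n$ matrices of determinant $\pm1$, let $\Gamma=GL_n(\Z)$, and let $G_L$ be the stabilizer of $L$ in $G$. The Lorentz cones form the manifold $\Lor=G/G_L$, on which we fix a metric. The first tool is the orbit closure form of the Oppenheim conjecture.

\begin{theorem}[Dani and Margulis \cite{DM} for $n=3$, Ratner \cite{Ratner}]\label{ratner}
If $M\in\Lor$ is not rational, then $\Gamma M$ is dense in $\Lor$.
\end{theorem}

For $e=(b,\mu)$ with $b\in\R^{n-2}$ and $\mu>0$, put
\[
B_e(s,y,r)=\mu^{-1}\left(s,\ sb+\mu y,\ s|b|^2+2\mu\, b\cdot y+\mu^2r\right).
\]
These maps form a subgroup ${\mathcal B}$ of $G_L$ that is transitive on the interior rays of $L$. Hence $G_L={\mathcal B}K$, where $K$ is the compact stabilizer of $(1,0,1)$ in $G_L$. The second tool keeps a lattice from degenerating under a sequence of such maps, even in the presence of small errors. Its proof uses the height function of \cite{EM,EMM}.

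\begin{lemma}\label{height}
There are a function $\alpha:G\to[1,\infty)$, a finite set $E$ of pairs $(b,\mu)$ with $|b|\leq 1$ and $0<\mu\leq 1/2$, a neighborhood $O$ of the identity in $G$, and a constant $a_0$ with the following properties.
\begin{itemize}
\item[{\bf (a)}] The function $\alpha$ is left $\Gamma$-invariant and bounded on compact sets. For every $a$ there is a compact $K_a\subseteq G$ with $\{\alpha\leq a\}\subseteq\Gamma K_a$.
\item[{\bf (b)}] For every $g\in G$ there is $e\in E$ such that $\alpha(gB_eo)\leq\max\{\alpha(g)/2,a_0\}$ for all $o\in O$.
\end{itemize}
\end{lemma}

\boproof Let $v\in\bigwedge^k\R^n$ represent a subspace $V$ of dimension $0<k<n$. For $b$ outside a proper algebraic set, $V$ does not contain $(1,b,|b|^2)$, and $s|b|^2-2b\cdot y+r$ is not identically zero on $V$. Then $B_{(b,1)}^{-1}V$ neither contains $(1,0,0)$ nor lies in $\{r=0\}$. So it has a nonzero Pl\"ucker coordinate whose index set contains $n$ but not $1$. Since $B_{(b,\mu)}^{-1}={\rm diag}(\mu,1,\ldots,1,\mu^{-1})B_{(b,1)}^{-1}$, we get $\|B_{(b,\mu)}^{-1}v\|\to\infty$ as $\mu\to0$.

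By compactness of the Grassmannians, there is therefore a finite set $E$ as in the statement with this property: given one subspace of each dimension $1,\ldots,n-1$, some $B_e^{-1}$ with $e\in E$ expands volume in all of them by a factor greater than $4$. Let $O$ be the set of $o\in G$ such that $o$ and $o^{-1}$ have norm less than $2$ on every exterior power. Let $\kappa\geq 1$ bound the norms of all $B_eo$, $e\in E$, $o\in O$, on all exterior powers.

Give a primitive sublattice $\Delta$ of $g^{-1}\Z^n$, of rank $k$ and covolume $d(\Delta)$, the weight $(3\kappa)^{-k(n-k)}/d(\Delta)$. For $k=0$ and $k=n$ the weight is $1$. Let $\alpha(g)$ be the largest weight. Then (a) follows from Mahler's compactness criterion.

Call $\Delta$ heavy if its weight is at least $\alpha(g)/(2\kappa)$. Suppose that $\Delta\neq\Delta'$ are heavy and of the same rank $k$. Their intersection and the saturation of their sum have ranks $k-j$ and $k+j$ with $j\geq1$. The standard inequality $d(\Delta\cap\Delta')\,d(\Delta+\Delta')\leq d(\Delta)\,d(\Delta')$ shows that the weights of these two lattices have product at least $(3\kappa)^{2j^2}\alpha(g)^2/(2\kappa)^2>\alpha(g)^2$, which is impossible. So there is at most one heavy sublattice of each rank.

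Passing from $g$ to $gB_eo$ multiplies each weight by at most $\kappa$. If $\alpha(g)\leq2\kappa$, this gives (b) with $a_0=2\kappa^2$. Otherwise all heavy sublattices have rank strictly between $0$ and $n$, and we choose $e$ to expand all of them. Then every new weight is at most $\alpha(g)/2$. \eoproof

\noindent{\bf Proof} of Theorem~\ref{rigid}. We begin with (a). Let $F\neq0$ be a polynomial of degree $D$ that vanishes on $H(C)$. Let $P$ be the product of the distinct irreducible real factors of its homogeneous part of degree $D$, and let $U$ be a curved patch.

\step{Step 1: the patch is algebraic.} Let $\ell_0$ be a linear form positive on $C\setminus\{0\}$, and let $\Sigma=C\cap\{\ell_0=1\}$. The points $h/\ell_0(h)$, $h\in H(C)$, have closed convex hull $\Sigma$. Their closure therefore contains all extreme points of $\Sigma$. As $U\cap\Sigma$ has no isolated points, each of its points is a limit of $h_k/\ell_0(h_k)$ with distinct $h_k\in H(C)$. Dividing $F(h_k)=0$ by $\ell_0(h_k)^D$, we see that $P$ vanishes on $U$.

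The set $\{P=0,\nabla P=0\}$ has dimension at most $n-2$, so $\nabla P\neq0$ on a dense open subset of the topological $(n-1)$-manifold $U$. Near a point of this subset, $\partial C$ coincides with $\{P=0\}$ by invariance of domain. Thus $\Sigma$ is locally the epigraph of a strictly convex analytic function. The gradient of this function is injective, hence an open map. By Sard's theorem, its Hessian is nonsingular on a dense set.

So $U$ has a dense set of points $x^*$ of the following kind. There are $g_*\in GL_n(\R)$ and an analytic function $\varphi$ with positive definite Hessian, defined near a closed ball $W$ about $0\in\R^{n-2}$, such that near the graph of $\varphi$
\[
g_*(1,y,r)\in C\iff r\geq\varphi(y).
\]
With $\pi(w)=g_*(1,w,\varphi(w))$ we have $x^*=\pi(0)$, and near $\pi(W)$ we have $\nabla P\neq0$ and $\partial C=\{P=0\}$.

We will find a point of $\pi(W)$ near which $C$ agrees with a rational Lorentz cone whose form divides $P$. This proves (a), because $W$ can be taken arbitrarily small and there are only finitely many such cones.

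\step{Step 2: rescaling.} Put $R_w=(\frac12\nabla^2\varphi(w))^{-1/2}$ and $\rho=\max_W\|R_w\|$. For $u=(w,\lambda)$ with $w\in W$ and $\lambda>0$, let $A_u\in G$ be the appropriate positive multiple of the linear map
\[
(s,y,r)\mapsto g_*\left(s,\ sw+\lambda R_wy,\ s\varphi(w)+\lambda\nabla\varphi(w)\cdot R_wy+\lambda^2r\right).
\]
The normalizing factor is of order $1/\lambda$. If $u_k\to0$ and $z_k\to z$, then for large $k$
\begin{equation}\label{zoom}
A_{u_k}z_k\in C\ \text{ if } z\in\inter L,\qquad A_{u_k}z_k\notin C\ \text{ if } z\notin L.
\end{equation}
Indeed, for bounded $(y,r)$ and small $u$, the point $A_u(1,y,r)$ lies in $C$ exactly when
\[
r\geq\lambda^{-2}\left(\varphi(w+\lambda R_wy)-\varphi(w)-\lambda\nabla\varphi(w)\cdot R_wy\right),
\]
and the right side tends to $|y|^2$ locally uniformly. This proves \eqref{zoom} when $z$ has positive first coordinate, and in particular on $\inter L$. For any $z=(s,y,r)\notin L$ there is $b$ with $s|b|^2-2b\cdot y+r<0$. Take a small $\tau>0$, and then $z'\in\inter L$ close to $(1,b,|b|^2)$. The point $z'+\tau z$ is outside $L$ and has positive first coordinate. So eventually $A_{u_k}z'\in C$ and $A_{u_k}(z'+\tau z_k)\notin C$, whence $A_{u_k}z_k\notin C$.

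For $e=(b,\mu)$ write $u*e=(w+\lambda R_wb,\lambda\mu)$. Taylor's formula and $R_w\nabla^2\varphi(w)R_w=2I$ give, for each fixed $e$,
\begin{equation}\label{cocycle}
A_u^{-1}A_{u*e}\to B_e\qquad\text{as } u\to0.
\end{equation}
By \eqref{cocycle} and Lemma~\ref{height}, every sufficiently small $u_0$ starts a {\bf chain}, by which we mean a sequence $u_j=(w_j,\lambda_j)$ with
\[
u_{j+1}=u_j*e_j,\quad e_j\in E,\quad \alpha(A_{u_{j+1}})\leq\max\{\alpha(A_{u_j})/2,a_0\}.
\]
The construction never stops, because $\lambda_j\leq2^{-j}\lambda_0$ and $|w_j-w_0|\leq2\rho\lambda_0$ keep all $u_j$ small. The $w_j$ converge to a point $w_\infty$ with $|w_\infty-w_0|\leq2\rho\lambda_0$.

Let $\Omega\subseteq G$ be the set of all limits of sequences $\gamma_kA_{u_k}$ with $\gamma_k\in\Gamma$ and $u_k\to0$. It is closed. It is nonempty, since every chain eventually has $\alpha(A_{u_j})\leq a_0$. By \eqref{cocycle} we have $\Gamma\Omega{\mathcal B}=\Omega$, so $\Omega G_L=\Omega K$ is closed as well. Therefore
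\[
Z=\{gL:g\in\Omega\}
\]
is a nonempty, closed, $\Gamma$-invariant subset of $\Lor$.

\step{Step 3: $Z\neq\Lor$.} The Lorentz cone $M=\{x:|(x_1,\ldots,x_{n-1})|\leq nDx_n\}$ contains the grid $\Xi=\{0,\ldots,D\}^{n-1}\times\{1\}$ in its interior. Suppose that $M=gL$ with $g=\lim\gamma_kA_{u_k}\in\Omega$. By \eqref{zoom} and compactness, for large $k$ the cone $\gamma_kC$ contains $\Xi$ and contains no unit vector with $x_n\leq0$. So the integral linear form $\ell_k(x)=(\gamma_kx)_n$ is positive on $C\setminus\{0\}$. It equals $1$ on $\gamma_k^{-1}\Xi$, and hence $\gamma_k^{-1}\Xi\subseteq H(C)$.

As $F$ has degree $D$, it vanishes on the whole hyperplane $\ell_k=1$. It can vanish on at most $D$ hyperplanes, so $\ell_k=\ell$ is constant along a subsequence. Along it, $\ell(A_{u_k}(1,0,0))$ converges to the last coordinate of $g(1,0,0)$. But this number is of order $\ell(\pi(w_k))/\lambda_k$, which tends to infinity because $\ell(x^*)>0$. So $M\notin Z$.

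By Theorem~\ref{ratner}, all cones in $Z$ are rational. Thus $Z$ is countable, and by Baire's theorem it has an isolated point $M_0$. All members of $\Gamma M_0$ are then isolated in $Z$. They have integral forms of one fixed determinant, so a compact subset of $\Lor$ contains only finitely many of them.

\step{Step 4: following a cone down to the boundary.} Fix $a\geq a_0$. Choose a compact neighborhood $\Nb_0$ of $L$ in $\Lor$ whose members all contain $(1,0,1)$ and omit $(1,0,-1)$. The set $K_a\Nb_0\cap\Gamma M_0$ is finite, so for some $\delta>0$ each of its members has distance more than $\delta$ from the rest of $Z$. Choose a compact neighborhood $\Nb\subseteq\Nb_0$ of $L$ such that $g\Nb$ has diameter at most $\delta$ for all $g\in K_a$. We claim that for all sufficiently small $u$, all $M\in\Gamma M_0$ and all $e\in E$,
\begin{equation}\label{persist}
\alpha(A_u)\leq a\ \text{ and }\ A_u^{-1}M\in\Nb\quad\Longrightarrow\quad A_{u*e}^{-1}M\in\Nb.
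\end{equation}
Otherwise there are counterexamples $u_k\to0$, $M_k$ with a common $e$. Choose $\gamma_k\in\Gamma$ with $g_k=\gamma_kA_{u_k}\in K_a$. Then $\gamma_kM_k\in g_k\Nb$. After passing to a subsequence, $g_k\to g\in\Omega\cap K_a$, and $\gamma_kM_k=M'$ is constant. Both $M'$ and $gL$ lie in $Z\cap g\Nb$, so $M'=gL$ by the choice of $\delta$. Hence $A_{u_k}^{-1}M_k=g_k^{-1}M'\to L$. By \eqref{cocycle}, also $A_{u_k*e}^{-1}M_k\to B_e^{-1}L=L$, a contradiction.

Now let $u_0$ be sufficiently small and let $u_0,M$ satisfy the hypothesis of \eqref{persist}. Along a chain from $u_0$, the hypothesis then holds at every step. So $A_{u_j}(1,0,1)\in M$ and $A_{u_j}(1,0,-1)\notin M$ for all $j$. The rays through both points tend to the ray through $\pi(w_\infty)$. Therefore
\begin{equation}\label{touch}
\pi(w_\infty)\in\partial M,\qquad |w_\infty-w_0|\leq2\rho\lambda_0.
\end{equation}

\step{Step 5: conclusion.} Write $M_0=gL$ with $g=\lim\gamma_kA_{u_k}$ and $u_k=(w_k,\lambda_k)\to0$. For $k\geq1$, let $M_k=\gamma_k^{-1}M_0$, let $Q_k$ be its form, and put
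\[
X_k=\{w\in W:\pi(w)\in\partial M_k\},\qquad X_k'=(X_k-w_k)/\lambda_k.
\]
Take any $e=(b,\mu)$, not necessarily in $E$. Since $\gamma_kA_{u_k*e}\to gB_e$, the numbers $\alpha(A_{u_k*e})$ are bounded and $A_{u_k*e}^{-1}M_k\to L$. For large $k$ we may thus apply \eqref{touch} with starting point $u_k*e$. It gives a point of $X_k'$ within $2\rho\mu$ of $R_{w_k}b$. As $b$ and $\mu$ are arbitrary, the distance from any fixed point of $\R^{n-2}$ to $X'_k$ tends to zero.

It follows that for large $k$ no nonzero polynomial of degree at most $2D$ vanishes on $X_k'$, or equivalently on $X_k$. Otherwise a limit of such polynomials, normalized to have norm one, would vanish everywhere. The resultant of $P(g_*(1,y,r))$ and $Q_k(g_*(1,y,r))$ with respect to $r$ has degree at most $2D$ and vanishes on $X_k$, so it is zero. As $Q_k$ is irreducible, it divides $P$.

At a point of $\pi(X_k)$ we have $Q_k=0$ and $\nabla P\neq0$, so $P/Q_k\neq0$. Near this point, $\partial C=\{P=0\}=\partial M_k$. This hypersurface is not flat, so the two convex cones lie on the same side of it. Part (a) is proved.

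\smallskip
We turn to (b). Let $C$ be smooth, and let $U$ be the set of nonzero boundary points at which the second fundamental form has rank $n-2$. It is a curved patch: it is open, its points span extreme rays, and it contains any point of $\Sigma$ farthest from a given point of $\Sigma$.

Suppose that $H(C)$ lies on an algebraic hypersurface, and let $M_1,\ldots,M_m$ now denote the distinct cones given by (a). Let $U_i$ be the closure in $\partial C\setminus\{0\}$ of the set of points near which $C$ agrees with $M_i$. At each point of $U_i$, the hypersurfaces $\partial C$ and $\partial M_i$ have contact of infinite order. So $U_i\subseteq U$, and (a) gives $U=\bigcup U_i$. The $U_i$ are disjoint, since two Lorentz cones whose boundaries have contact of infinite order are equal. Now $U$ is open and closed in the connected set $\partial C\setminus\{0\}$, and so this set is a single $U_i$. Hence $\partial C\subseteq\partial M_i$ and $C=\conv(\partial C)\subseteq M_i$. The interior of $M_i$ meets $C$ and misses $\partial C$, so $C=M_i$.

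Conversely, let $M$ be a Lorentz cone with integral form $Q$. It suffices to show that $Q$ is bounded on $H(M)$. This follows from classical reduction theory \cite{AMRT}, but a direct proof is short. Let $x\in M\cap\Z^n$ with $Q(x)=q^2$, $q\geq2$. Choose real coordinates in which $Q=t^2-|y|^2$ and $x=(q,0)$, and use their Euclidean norm. The covolume of $\Z^n$ does not depend on $x$, and $M$ contains the ball of radius $q/\sqrt2$ about $x$.

If a nonzero lattice vector $v$ has norm less than $1$, then $Q(v)=0$. We may assume $v\in M$, and $x=v+(x-v)$ is reducible. If there is no such vector, Minkowski's second theorem bounds the covering radius by a constant $c$ that depends only on $Q$. Take a lattice point $v$ within $c$ of $x/2$. If $q>\sqrt8\,c$, then $v$ and $x-v$ are interior to $M$, and again $x$ is reducible. \eoproof

\begin{example}
The norm cones $\|(x_1,\ldots,x_{n-1})\|_\nu\leq x_n$ with $1<\nu<\infty$, $\nu\neq2$, and the power cones $|z|\leq x^\theta y^{1-\theta}$ with $0<\theta<1$, $\theta\neq1/2$, have curved patches of which no open part lies on a quadric. So no nonzero polynomial vanishes on their minimal integral bases.

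For an even integer $\nu\geq4$, every unimodular symmetry of the norm cone preserves the form $x_n^\nu-\sum_{i<n}x_i^\nu$. Finitely many orbits thus lie on an algebraic hypersurface and cannot generate the lattice points. For these cones, Theorem~\ref{rigid} strengthens the conclusions of \cite[Examples 1 and 2]{BDXZ}.
\end{example}

\section{Nonlinear Integral Bases. The Number of Parameters}\label{S3}

We recall the notion introduced in \cite{HW}.

\begin{definition}
A family of sets $T_i=f_i(\Z_+^{n_i})$, with polynomial maps $f_i:\Z_+^{n_i}\to\Z^n$, is an {\bf integral function basis} of $S\subseteq\Z^n$ if each point of $S$ is a finite sum of values $f_i(t_i)$ that themselves lie in $S$. For a cone $C$, let $\npar(C)$ be the least value of $\max_in_i$ over all finite integral function bases of $C\cap\Z^n$.
\end{definition}

The $2^n$ orthants show that $\npar(C)\leq n$. One may or may not allow a sum to use the same $f_i$ several times, and our results hold under both readings. The lower bounds use only the inclusion $H(C)\subseteq\bigcup T_i$, and the constructions use each $f_i$ once.

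\begin{theorem}\label{main}
Let $C\subseteq\R^n$ be a cone that has a curved patch.
\begin{itemize}
\item[{\bf (a)}] If $n\geq4$, then $\npar(C)=n$.
\item[{\bf (b)}] If $n=3$, then $\npar(C)\geq2$. If equality holds, every curved patch has a dense set of points near which $C$ agrees with a unimodular image of one of $C_1,C_2,C_4,C_6,C_{12}$.
\item[{\bf (c)}] Each of these five cones has a finite integral function basis with two parameters whose sets $T_i$ lie in the cone.
\end{itemize}
Moreover, a smooth cone satisfies $\npar(C)<n$ if and only if $n=3$ and $C$ is a unimodular image of one of these five cones.
\end{theorem}

The five cones are inequivalent, because their primitive forms have different determinants. Theorem~\ref{rigid} leaves only rational quadrics to be considered, and we treat them in three lemmas. The first two adapt the reduction of thin sets modulo primes \cite[Chapter 3]{Serre}, with the addition that birational maps must also be excluded.

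\begin{lemma}\label{modp}
Let $Q$ be a nondegenerate integral quadratic form in $n\geq3$ variables, let $c\in\Z$, and let $V$ be the affine variety $Q=c$. Let $f:\Aff^{n-1}\to\Aff^n$ be a polynomial map over $\Q$. Then for infinitely many primes $p$, some nonzero point of $V(\F_p)$ is not in $f(\F_p^{n-1})$.
\end{lemma}

\boproof Put $d=n-1$. The variety $V$ is geometrically irreducible. It is normal, being a hypersurface of dimension at least two with at most one singular point. We use large primes that split completely in a number field over which the points and varieties below are defined. By the Lang--Weil estimate \cite{LW}, the reduction of a geometrically irreducible variety of dimension $d$ at such a prime has $(1+o(1))p^d$ points, and a fixed proper subvariety has $O(p^{d-1})$.

Suppose that some nonzero $\xi\in V(\overline\Q)$ is not in $f(\overline\Q^d)$. By the Nullstellensatz, the components of $f-\xi$ generate the unit ideal. This remains true modulo large primes, and the lemma follows. So assume that the image of $f$ contains $V\setminus\{0\}$. Its closure is irreducible of dimension at most $d$, so $f$ is a dominant map $\Aff^d\to V$.

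This map is not birational. Suppose it were. Every prime divisor of $V$ is dominated by a prime divisor of $\Aff^d$. The two local rings are nested discrete valuation rings with the same fraction field, so they are equal. Thus $f^{-1}$ has no poles on the normal variety $V$, and $V\cong\Aff^d$. But $V$ is singular if $c=0$, and $V({\mathbb C})$ is homotopy equivalent to a $d$-sphere if $c\neq0$.

So $f$ has degree at least two. The set $\{(t,t'):f(t)=f(t')\}$ therefore has a geometric component of dimension $d$, other than the diagonal, whose first projection is generically finite. By Lang--Weil there is $\delta>0$ such that at least $\delta p^d$ points of $\F_p^d$ share their value with another point. Hence $f(\F_p^d)$ has at most $(1-\delta/2)p^d$ elements, while $V(\F_p)$ has $(1+o(1))p^d$. \eoproof

We need two classical facts about a Lorentz cone $M$ with integral form $Q$ and its stabilizer $\Gamma_M$ in $\Gamma$. The first is strong approximation for the spin group \cite[Theorem 7.12]{PR}. Let $p_1,\ldots,p_m$ be distinct odd primes modulo which $Q$ is nondegenerate, and let $\sigma_i\in SO(Q,\F_{p_i})$ have trivial spinor norm. Then some $\gamma\in\Gamma_M$ is congruent to $\sigma_i$ modulo $p_i$ for every $i$.

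The second is that a subgroup of finite index in $\Gamma_M$ acts with finite covolume on the hyperbolic space of interior rays of $M$ \cite{BHC}. Its limit set is thus the whole boundary, and the orbit of any ray of $M$ accumulates at every boundary ray.

\begin{lemma}\label{quadric}
Suppose that $\npar(C)<n$ and that $C$ agrees with a rational Lorentz cone $M$ near a point $x^*\in\partial C\setminus\{0\}$. Then $n=3$ and $H(M)\subseteq\partial M$.
\end{lemma}

\boproof Let $Q$ be an integral form of $M$. If the conclusion fails, there is $x\in H(M)$ such that $n\geq4$ or $c=Q(x)\neq0$. Let $f_1,\ldots,f_m$ define an integral function basis of $C\cap\Z^n$. After adding unused variables, we may assume that each has exactly $n-1$ parameters. Being integer valued, the $f_i$ have rational coefficients. By Lemma~\ref{modp} there are distinct large primes $p_i$ and nonzero vectors $\xi_i\in\F_{p_i}^n$ with $Q(\xi_i)=c$ that are not values of $f_i$ modulo $p_i$.

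By Witt's theorem, some element of $O(Q,\F_{p_i})$ sends $x$ to $\xi_i$. As $n\geq4$ or $c\neq0$, the orthogonal complement of $x$ modulo $p_i$ contains a nondegenerate plane. Such a plane represents both square classes. So products of reflections in its vectors, which fix $x$, realize every determinant and spinor norm. We can therefore send $x$ to $\xi_i$ by an element of $SO(Q,\F_{p_i})$ with trivial spinor norm. Strong approximation gives $\gamma\in\Gamma_M$ with $\gamma x\equiv\xi_i\pmod{p_i}$ for all $i$.

Consider the orbit of $\gamma x$ under the principal congruence subgroup of $\Gamma_M$ of level $p_1\cdots p_m$. It lies in $H(M)$ and misses every $T_i$. It contains distinct points $x_j$ whose rays tend to the ray of $x^*$. We show that $x_j\in H(C)$ for large $j$, which contradicts $H(C)\subseteq\bigcup T_i$.

The cones $C$ and $M$ agree on an open cone around $x^*$, so $x_j\in C$ for large $j$. Since $Q(x_j)=c$ and $|x_j|\to\infty$, the distance from $x_j$ to $\partial M$ tends to zero. Let $\ell_j$ be the inner unit normal of $M$ at a boundary point nearest to $x_j$, viewed as a linear form. Then $\ell_j(x_j)\to0$. For large $j$, the form $\ell_j$ supports $C$ locally, so $\ell_j\geq0$ on $C$. The $\ell_j$ converge to the inner normal $\ell$ at $x^*$. The convex set $C\cap\ker\ell$ is the ray of $x^*$, because this is true near $x^*$.

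Suppose that $x_j=y_j+z_j$ with nonzero $y_j,z_j\in C\cap\Z^n$ for infinitely many $j$. Then $0\leq\ell_j(y_j/|y_j|)\leq\ell_j(x_j)\to0$, so the rays of the $y_j$ tend to the ray of $x^*$. The same holds for the $z_j$. Eventually $y_j,z_j\in M$, contrary to $x_j\in H(M)$. \eoproof

It remains to find the cones whose irreducible points all lie on the boundary. For $N=1$, the descent in the next proof is a form of Selling's reduction of binary quadratic forms.

\begin{lemma}\label{five}
A rational Lorentz cone $M\subseteq\R^3$ satisfies $H(M)\subseteq\partial M$ if and only if it is a unimodular image of $C_N$ with $N\in\{1,2,4,6,12\}$. In that case every lattice point of $M$ is a nonnegative integer combination of at most three primitive vectors of $\partial M$.
\end{lemma}

\boproof Suppose that $H(M)\subseteq\partial M$. Then $\partial M$ contains a primitive vector, and the tangent plane there is rational. Choose lattice coordinates $(x,y,z)$ in which this vector is $(1,0,0)$, the plane is $y=0$, and $y\geq0$ on $M$. The slice $y=0$ of $M$ is the ray of $(1,0,0)$. The slice $y=1$ is $\{x\geq q(z)\}$ for a quadratic polynomial $q$ with positive leading coefficient. So $(\lceil q(z)\rceil,1,z)$ is irreducible for every $z\in\Z$, and $q$ must be integer valued. Thus $q(z)=kz(z-1)/2+k_1z+k_0$ with integers $k\geq1$, $k_1$, $k_0$.

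If $k$ is even, an integral shear of $x$ turns $M$ into $C_{k/2}$. If $k$ is odd, a shear removes $k_0$ and $k_1$, and the form becomes $(2x+kz)y-kz^2$. The substitution
\[
x'=2x+kz,\qquad z'=(z-x')/2,\qquad y'=y-kx'-4kz'
\]
is unimodular and turns this form into $x'y'-4kz'^2$. In either case we may assume $M=C_N$ for a positive integer $N$.

Put $j=\lceil\sqrt N\rceil$. For an integer $1\leq x\leq j$, let $y=\lceil N/x\rceil$. Then $x(y-1)<N$ and
\[
(x-1)y\leq\frac{(x-1)(N+x-1)}{x}=N-\frac{N-(x-1)^2}{x}<N.
\]
In a decomposition of $(x,y,1)$, some summand has last coordinate at least $1$, so its first two coordinates have product at least $N$. They must then be $x$ and $y$, and the other summand is zero. Hence $(x,y,1)$ is irreducible, and $xy=N$.

So $N$ is divisible by $1,\ldots,j$. For $j\leq2$ this gives $N\in\{1,2,4\}$. For $j\geq3$, the number $j(j-1)$ divides $N\leq j^2$, so $N=j(j-1)$. As $j-2$ divides $N$, it divides $2$. This gives $N\in\{6,12\}$.

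Conversely, let $N$ be one of the five numbers. Put $Q=xy-Nz^2$ and $\beta(v,v')=Q(v+v')-Q(v)-Q(v')$. Call a lattice basis $v_1,v_2,v_3\in\partial C_N$ a {\bf frame} if its weights
\[
m_1=\beta(v_2,v_3),\qquad m_2=\beta(v_1,v_3),\qquad m_3=\beta(v_1,v_2)
\]
form, in some order, one of the triples
\[
(1,1,1),\quad(1,1,2),\quad(1,2,2),\quad(1,2,3),\quad(1,3,4),\quad(2,2,3).
\]
Frames exist, since for $ab=N$ the basis $(1,0,0),(0,1,0),(a,b,1)$ has weights $a,b,1$.

For any ordering of a listed triple there is a listed triple $(m_1',m_2',m_3)$, again up to order, with
\[
m_1'm_2'=m_1m_2,\qquad m_i'\equiv-m_i\pmod{m_3}\quad(i=1,2).
\]
If $m_3\leq2$, keep $m_1$ and $m_2$. If $m_3=m_1+m_2$, interchange them. In the remaining cases $m_3=3$, and we exchange the pairs $(1,4)$ and $(2,2)$. The lattice vector
\[
v_3'=\frac{m_1+m_1'}{m_3}\,v_1+\frac{m_2+m_2'}{m_3}\,v_2-v_3
\]
satisfies $m_3Q(v_3')=m_1'm_2'-m_1m_2=0$, $\beta(v_2,v_3')=m_1'>0$ and $\beta(v_1,v_3')=m_2'$. So it lies in $\partial C_N$, and $v_1,v_2,v_3'$ is a frame.

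A lattice point on the boundary is a multiple of one primitive boundary vector. Write an interior lattice point in a frame as $v=\sum c_iv_i$, and put $\theta_i=c_i/m_i\in\frac1{12}\Z$. We have $0<\beta(v,v_3)=m_1m_2(\theta_1+\theta_2)$, and likewise any two of the $\theta_i$ have positive sum. If one of them is negative, say $\theta_3$, replace $v_3$ by $v_3'$. In the new frame $\theta_3'=-\theta_3$, and hence $\theta_1',\theta_2'>\theta_3$. So $\min\theta_i$ grows by at least $1/12$. After finitely many steps all $c_i$ are nonnegative. \eoproof

\noindent{\bf Proof} of Theorem~\ref{main}. Suppose that $\npar(C)<n$. Then $H(C)$ is covered by finitely many images of polynomial maps in fewer than $n$ variables, so it lies on an algebraic hypersurface. By Theorem~\ref{rigid}(a), every curved patch has a dense set of points near which $C$ agrees with a rational Lorentz cone. By Lemmas~\ref{quadric} and~\ref{five}, $n=3$, and each of these cones is a unimodular image of one of the five.

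The rays through the points of a one-parameter family accumulate at no more than one ray. By Step~1 in the proof of Theorem~\ref{rigid}, the rays of $H(C)$ accumulate at every ray of a curved patch. So $\npar(C)\geq2$, and (a) and (b) are proved.

For (c), consider for each positive divisor $d$ of $N$ the sets
\[
T_{d}^{\pm}=\left\{\left(ds^2,\ (N/d)\,t^2,\ \pm st\right):s,t\in\Z_+\right\}\subseteq C_N.
\]
They contain every primitive boundary vector $(x,y,z)$. This is clear for $z=0$. For $z\neq0$ we define $d,s,t$ prime by prime from $xy=Nz^2$. If $p\nmid z$, put the $p$-part of $x$ into $d$. If $p\mid z$ and $p\nmid x$, put the $p$-part of $z$ into $t$. If $p\mid z$ and $p\nmid y$, put the $p$-part of $z$ into $s$ and that of $N$ into $d$.

Each $T_d^\pm$ contains $0$ and is closed under multiplication by squares. By Lemma~\ref{five} and Lagrange's four-square theorem, every lattice point of $C_N$ is a sum of twelve points of these sets. (For $N=1$, five suffice by a theorem of Mordell \cite{Mordell}.) Twelve copies of each $T_d^\pm$ form the required basis.

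Finally, a smooth cone with $\npar(C)<n$ is a rational Lorentz cone by Theorem~\ref{rigid}(b), so Lemmas~\ref{quadric} and~\ref{five} apply with $M=C$. The converse is (c). \eoproof

The answer is sensitive to the lattice, and the last assertion of the theorem needs more than one derivative.

\begin{example}
The cone $C_1$ of positive semidefinite integer matrices needs two parameters. The second-order cone $\sqrt{x^2+y^2}\leq z$ is linearly isomorphic to it but needs three, because its interior point $(0,0,1)$ is irreducible. The cone of nonnegative binary forms $xs^2+zst+yt^2$ also needs three, because of the point $(1,1,1)$.
\end{example}

\begin{example}
The cone $C=\{(x,y,z):x,y\geq0,\ -\sqrt{xy/2}\leq z\leq\sqrt{xy}\}$ is glued from halves of $C_1$ and $C_2$. Its boundary is continuously differentiable away from the origin. The weights of the frames constructed in Lemma~\ref{five} have product $N$, whereas two lattice vectors of $\partial C_N$ strictly on opposite sides of $z=0$ have $\beta\geq4N$. So no such frame straddles this plane, and the decomposition of a lattice point in either half uses only vectors of that half. Hence $\npar(C)=2$.
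\end{example}

Two questions remain open. In dimension three, we have not determined which cones glued from pieces of the five have $\npar(C)=2$. Our method also says nothing about cones without a curved patch, of which the most interesting are the cones of positive semidefinite matrices of large order.

\end{document}
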